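\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\Kmax}{K^{\sf max}}
\newcommand{\Kavg}{K^{\sf avg}}
\newcommand{\Kmin}{K^{\sf min}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Conditions and Tight Bounds for the Viability of Monopoly Paris Metro Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paris Metro Pricing (PMP) divides a congestible resource into isolated classes that are sold at different flat prices. Chau, Wang and Chiu gave sufficient conditions for PMP to raise the profit of a monopoly and the social welfare, when infinitesimal users share one value for the service and differ in their sensitivity to congestion. In this article, we give necessary and sufficient conditions in that setting, for any given split of the capacity and any congestion function that is differentiable and increasing in the load. PMP beats a single class in every market exactly when every load can be divided among the classes without raising its \emph{average} congestion. It does so in some market exactly when some load can be divided so that the \emph{least} congested occupied class is better than the single class. No monotone preference assumption is needed. We then determine how large the gain can be when the provider chooses the split. If congestion depends only on utilization, then $m$ classes secure a fraction $\gamma_m$ of the profit, or of the welfare, attainable with arbitrarily many classes. We find the best possible $\gamma_m$ for every $m$; the first values are $1/2$, $e/(e+1)$ and $(e^2-e)/(e^2-e+1)$. If congestion equals utilization, the tight bounds on the gain over a single class are factors of $4/3$ for welfare and $25/16$ for profit.
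\end{abstract}

\section{Introduction}\label{sec:intro}

A provider of cloud computing or network access can cut its capacity into isolated slices in software. It can then attach a flat price to each slice and promise nothing about performance. A dearer slice draws fewer users, and so it serves those who dislike congestion most. This scheme is known as Paris Metro Pricing (PMP).

Slicing sorts the users, but it may also waste the benefit of sharing. Chau, Wang and Chiu \cite{CWC} asked when the net effect on social welfare and provider profit is positive. Their main result is that PMP is viable for a monopoly if two conditions hold. The congestion function should be \emph{partition-preferred}, meaning that shrinking load and capacity in proportion never raises congestion. The classes should also satisfy \emph{monotone preference}, an ordering condition on the derivatives of their congestion functions. Two questions remain: \emph{exactly which services make PMP viable, and how much can be gained from a given number of classes?}

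For the first question, we fix the split of the capacity and divide a load among the classes. The largest, the average and the smallest congestion that users then experience each decide one form of viability.
\begin{enumerate}
\item The \emph{largest} congestion decides whether partitioning at an unchanged price is harmless (Theorem~\ref{thm:part}).
\item The \emph{average} congestion decides whether PMP beats a single class in every market (Theorem~\ref{thm:all}). When it does, one price vector raises welfare and profit together.
\item The \emph{smallest} congestion decides whether PMP beats a single class in at least one market (Theorem~\ref{thm:none}).
\end{enumerate}
Monotone preference can be dropped (Theorem~\ref{thm:diff}), and partition preference is not necessary. For M/G/1 latency, PMP is viable in some market if and only if the coefficient of variation of the service time exceeds one.

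For the second question, we let the provider choose the split and consider congestion that depends only on utilization. For every $m$, we find the exact worst-case fraction of the optimal welfare or profit that $m$ classes retain (Theorem~\ref{thm:m}). It is given by the renewal function of the uniform distribution. The result needs neither convexity of the congestion function nor a hazard rate condition on the users.

{\bf Outline}: Sec.~\ref{sec:relate} reviews earlier work, and Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:fixed} characterizes viability for a given split. Sec.~\ref{sec:free} gives the tight bounds for a free split. Proofs are collected in the Appendix.

\section{Background and Related Work}\label{sec:relate}

Odlyzko \cite{Odl} proposed PMP for the Internet. Earlier, Chander and Leruth \cite{CL} had shown that a monopolist with identical congestible facilities profits from pricing them differently. PMP was found to be viable for a monopoly when congestion equals utilization \cite{GMS,JMH}, whereas the numerical study of M/M/1 latency in \cite{RT} pointed the other way. The conditions of \cite{CWC} were designed to reconcile these findings, and that article is the closest to Sec.~\ref{sec:fixed}. We reuse its device of perturbing an identically priced equilibrium. What removes monotone preference is the freedom to choose which class becomes the dearer one. The passage from partition preference to average congestion resembles Baumol's passage from scale economies to subadditive costs \cite{Bau}. The advantage of pooling queues with a common service distribution is classical \cite{SW}.

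On the quantitative side, Shakkottai et al.\ \cite{SSOA} compare a flat price with perfect price discrimination, and Lee et al.\ \cite{LMJP} add congestion to that model. Zou et al.\ \cite{ZMWX} derive the profit-maximizing continuum of classes when congestion depends only on utilization. They use a multiplicative utility and impose regularity assumptions. The efficiency of a few classes has also been studied in rationing \cite{Wil} and matching \cite{McA}.

The closest result to Sec.~\ref{sec:free} that we know of is by Jin and Li \cite[Proposition~1]{JL}. It concerns a different problem, the sale of a stock to buyers with values and budgets. They show that the worst-case ratio of unrestricted revenue to revenue with $m$ prices is $2$ for $m=1$ and $1+1/e$ for $m=2$. For $m\ge3$ they place it between $1+\frac1{2m-1}$ and $1+\frac1{2m-2}$ and leave the exact value open. Our ratios for PMP equal theirs for $m\le2$ and are exact for all $m$. Our method also gives the exact ratio, for all $m$, in a budgeted price-list problem (Corollary~\ref{cor:budget}).

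Three further ideas are borrowed. Recovering prices from an allocation is standard in screening \cite{MR}. Discarding the most demanding users in order to round up the others is the linear grouping technique of bin packing \cite{FL}. For $m=2$, the game in Lemma~\ref{lem:cover} is the minimax regret pricing problem of Bergemann and Schlag \cite{BS}, whose value on the unit interval is $1/e$.

\section{Model and Notations}\label{sec:model}

We use the monopoly model of \cite{CWC}, with the conventions spelled out below.

\subsection{Utility and Service Classes}

A unit of capacity is divided into $m$ classes by a \emph{split} $\bC=(C_i)_{i=1}^m$, where $C_i>0$ and $\sum_iC_i=1$. There is a unit mass of infinitesimal users. A user of type $\theta$ gets utility zero by opting out. By joining class $i$, she gets
\begin{equation}
U_\theta(i)\triangleq V-p_i-\theta\, K(Q_i,C_i).
\end{equation}
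Here $V>0$ is the value of the service, $p_i\in[0,V]$ is the price, $Q_i$ is the mass of users in the class, and $K$ is the congestion function. Types follow a distribution $F$ with a positive density on its support $[0,\bar\theta]$. We call $(V,F)$ a \emph{market}. Dividing values, prices and types by one constant changes no decision, so one may take $\bar\theta\le1$ as in \cite{CWC}.

\subsection{Congestion Functions}

Throughout, $K:[0,\infty)\times(0,1]\to[0,\infty]$ has two properties.
\begin{enumerate}
\item[({\sf k.1})] $K(\cdot,C)$ is continuous and nondecreasing, and $K(0,C)<\infty$. It has a positive derivative $k(Q,C)$ at every $Q>0$ where it is finite.
\item[({\sf k.2})] $K(Q,C)>K(Q,1)$ whenever $C<1$ and $Q\in\cQ\triangleq\{Q\in(0,1]:K(Q,1)<\infty\}$.
\end{enumerate}
These hold for the services considered in \cite{CWC}, namely utilization, loss probability, M/G/1 latency and outage probability:
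\begin{align*}
K_{\sf utl}&=\frac QC, &
K_{\sf los}&=\frac{(Q/C)^r}{\sum_{j=0}^r(Q/C)^j},\\
K_{\sf glat}&=\frac{Q(1+\delta_S^2)}{2C(C-Q)}+\frac1C, &
K_{\sf out}&=\Big(\frac{\epsilon Q}{C}\Big)^{C}.
\end{align*}
Here $r\ge1$ is an integer, $0<\epsilon\le1$, and $\delta_S$ is the coefficient of variation of the service time. Latency is infinite for $Q\ge C$, and $\delta_S=1$ gives the M/M/1 latency $1/(C-Q)$.

Following \cite{CWC}, $K$ is \emph{partition-preferred} if $K(\alpha Q,\alpha C)\le K(Q,C)$ for all $Q$, $C$ and $\alpha\in(0,1]$. It is \emph{multiplexing-preferred} if the reverse inequality always holds. We call it \emph{scale-free} if $K(Q,C)=g(Q/C)$ for some $g$, as is the case for utilization and loss.

{\bf Remark:} Loads are normalized to $Q\le C$ in \cite{CWC}. Since users enter classes freely, we define $K$ at all loads and express a hard limit by letting $K$ tend to infinity. Theorems~\ref{thm:part}, \ref{thm:all} and \ref{thm:none} refer to this convention. Theorem~\ref{thm:diff} preserves the inequalities $Q_i<C_i$. Theorems~\ref{thm:m} and \ref{thm:utl} hold, with the same proofs, if only equilibria with $Q_i\le C_i$ are admitted.

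\subsection{Equilibrium, Social Welfare and Provider Profit}

\begin{definition}({\em Equilibrium})
An equilibrium at prices $\bp$ is a measurable assignment of users to the classes and to opting out, such that almost every user has an option of highest utility under the resulting loads. A class is \emph{occupied} if $Q_i>0$. Classes may be empty.
\end{definition}

The \emph{provider profit} is $\pi(\bp)\triangleq\sum_ip_iQ_i$. The \emph{social welfare} $S(\bp)$ is the profit plus the total utility of the users. Neither depends on the choice of equilibrium (Lemma~\ref{lem:rep}). For a single class with capacity one and price $p$, we write $S(p)$ and $\pi(p)$. The optimal values over prices are $S^*(\bC)$ and $\pi^*(\bC)$ for the split $\bC$, and $S_1^*$ and $\pi_1^*$ for the single class.

A \emph{load vector} is a vector $\bQ\ge0$ with total $|\bQ|\triangleq\sum_iQ_i\le1$, for which every $K_i\triangleq K(Q_i,C_i)$ is finite.

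\section{Monopoly with a Given Split}\label{sec:fixed}

Fix a split $\bC$ with $m\ge2$ classes. For $Q\in\cQ$, define
\begin{equation}
\begin{gathered}
\Kmax(Q)\triangleq\inf_{\bQ}\max_{i:Q_i>0}K_i,\qquad
\Kmin(Q)\triangleq\inf_{\bQ}\min_{i:Q_i>0}K_i,\\
\Kavg(Q)\triangleq\inf_{\bQ}\frac1Q\sum_iQ_iK_i .
\end{gathered}
\end{equation}
The infima run over load vectors with total $Q$, and $\inf\emptyset=\infty$. By lower semicontinuity, $\Kmax$ and $\Kavg$ are attained when they are finite. None of the three functions depends on the market.

\subsection{Viability of Service Partitioning}

We begin by splitting the capacity and leaving the price unchanged.

\begin{theorem}\label{thm:part}
Fix a market and a price $p<V$, and let $\tilde Q$ be the load of the single class at that price.
\begin{enumerate}
\item If $\Kmax(\tilde Q)\le K(\tilde Q,1)$, then $S(p,\dots,p)\ge S(p)$ and $\pi(p,\dots,p)\ge\pi(p)$.
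\item If $\Kmax(\tilde Q)\ge K(\tilde Q,1)$, then $S(p,\dots,p)\le S(p)$ and $\pi(p,\dots,p)\le\pi(p)$.
\end{enumerate}
If $\Kmax(\tilde Q)>K(\tilde Q,1)$, then welfare falls strictly, and so does profit when $p>0$ and $\tilde Q<1$.
\end{theorem}

Both parts of \cite[Theorem~4.1]{CWC} follow. If $K$ is partition-preferred, the loads $Q_i=C_i\tilde Q$ give the first case. If $K$ is multiplexing-preferred, every division has a class with $Q_i\ge C_i\tilde Q$, which gives the second.

\subsection{Viability of Differentiated Pricing}

Once two classes are in use, identical prices can always be improved.

\begin{theorem}\label{thm:diff}
In any market, consider an equilibrium at identical prices $(p,\dots,p)$ with at least two occupied classes. There is an equilibrium at some prices $\bp'$, with the same occupied classes and arbitrarily close loads, such that
\[
S(\bp')>S(p,\dots,p)\quad\text{and}\quad\pi(\bp')>\pi(p,\dots,p),
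\]
and such that the occupied classes have pairwise distinct prices.
\end{theorem}

This gives the conclusions of \cite[Sec.~4.2]{CWC} without monotone preference. It also serves both objectives with one price vector.

\subsection{Viability of PMP}

Theorems~\ref{thm:part} and \ref{thm:diff} together give a sufficient condition for viability. That condition is still not necessary, because differentiated prices may recover a loss caused by partitioning. The exact condition involves the average congestion.

\begin{theorem}[Viability in every market]\label{thm:all}
For a given split $\bC$ with $m\ge2$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Kavg(Q)\le K(Q,1)$ for all $Q\in\cQ$.
\item[(b)] In every market and for every $p<V$, there are prices $\bp$, pairwise distinct on the occupied classes, with $S(\bp)>S(p)$ and $\pi(\bp)>\pi(p)$.
\item[(c)] $S^*(\bC)\ge S^*_1$ in every market.
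\item[(d)] $\pi^*(\bC)\ge\pi^*_1$ in every market.
\end{enumerate}
\end{theorem}

The single-class optima are attained at prices below $V$, so (b) makes the inequalities in (c) and (d) strict. Thus a split that never loses in one objective always wins in both. The opposite extreme is governed by the smallest congestion.

\begin{theorem}[Viability in no market]\label{thm:none}
For a given split $\bC$ with $m\ge2$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Kmin(Q)\ge K(Q,1)$ for all $Q\in\cQ$.
\item[(b)] $S^*(\bC)\le S^*_1$ in every market.
\item[(c)] $\pi^*(\bC)\le\pi^*_1$ in every market.
\end{enumerate}
\end{theorem}

\begin{example}[Viable in every market]\leavevmode
\begin{enumerate}
\item {\em Partition-preferred services.} The loads $Q_i=C_iQ$ verify Theorem~\ref{thm:all}(a) for every split. This covers utilization and loss.

\item {\em Partition preference is not necessary.} Let $K=Q/\phi(C)$, where $\phi(C)=C+\frac18\sin2\pi C$ is increasing. Then $K(\frac34Q,\frac34)=\frac65K(Q,1)$, so $K$ is not partition-preferred. However, every split has $\sum_i\sin2\pi C_i\ge0$. Indeed, a negative term requires some $C_j>\frac12$, and then
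$|\sin2\pi C_j|=|\sin(2\pi\sum_{i\ne j}C_i)|\le\sum_{i\ne j}\sin2\pi C_i$.
Loads proportional to $\phi(C_i)$ therefore have congestion $Q/\sum_i\phi(C_i)\le K(Q,1)$. So PMP is viable for every split and every market.

\item {\em Partitioning alone may always hurt.} For a split with $C_1<C_2$, let $K(Q,C_1)=Q$, $K(Q,C_2)=Q^2$ and $K(Q,1)=T(Q)/Q$, where
$T(Q)=\min\{Q_1^2+Q_2^3:Q_1+Q_2=Q,\ Q_1,Q_2\ge0\}$.
The function $T$ is differentiable and strictly convex. For $Q>0$ the unique minimizer is interior and has $K_1=\frac32K_2$. Hence ({\sf k.1}) and ({\sf k.2}) hold at these capacities, and $\Kavg(Q)=K(Q,1)<\Kmax(Q)$. Partitioning at an unchanged price $p<V$ always lowers welfare, yet PMP is viable in every market.
\end{enumerate}
\end{example}

\begin{example}[Latency and outage]\leavevmode
\begin{enumerate}
\item {\em Latency-sensitive service.} With $a=(1+\delta_S^2)/2$, we have
\[
K_{\sf glat}(Q,C)=\frac a{C-Q}+\frac{1-a}C .
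\]
Every load vector with total $Q$ has $C_i-Q_i\le1-Q$. If $\delta_S\le1$, it follows that $K_i\ge K(Q,1)$. Then PMP is viable for no split and no market. This includes M/M/1, for which non-viability was observed numerically in \cite{RT,CWC}.

If $\delta_S>1$, fix $0<s<C_1$, put $Q_1=C_1-s$, and let the other loads approach their capacities. Then
\[
K(|\bQ|,1)\to\frac as-(a-1)>\frac as-\frac{a-1}{C_1}=K_1 .
\]
So every split is viable in some market, although $K_{\sf glat}$ is multiplexing-preferred. It loses in some other market, because $\Kavg(Q)\ge1/\max_iC_i>K(Q,1)$ for small $Q$.

\item {\em Outage-sensitive service.} Here $\Kmin=0$. Since some class has $Q_i\ge C_iQ$, we also have $\Kavg(Q)\ge\min_iC_i(\epsilon Q)^{C_i}>K(Q,1)$ for small $Q$. So every split wins in some markets and loses in others. This service is listed as partition-preferred in \cite{CWC}, but the inequality used there requires $\epsilon Q/C>1$.
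\end{enumerate}
\end{example}

{\bf Ramification}: Every given split falls into one of three cases. It wins in all markets, it wins in none, or it wins in some and loses in others. The case is the same for welfare and for profit, and it can be read from the congestion function alone.

\section{Monopoly with a Free Split}\label{sec:free}

We now let the provider choose the capacities. Let $S_m^*$ and $\pi_m^*$ be the suprema of $S^*(\bC)$ and $\pi^*(\bC)$ over splits with at most $m$ classes. Let $S^*_\infty$ and $\pi^*_\infty$ be their suprema over $m$.

\subsection{The Value of $m$ Service Classes}

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Their renewal function is $M(y)\triangleq\sum_{j\ge0}\Pr(U_1+\dots+U_j\le y)$. It is nondecreasing and vanishes for $y<0$. Conditioning on $U_1$ gives
\begin{equation}\label{eq:renew}
M(y)=1+\int_{y-1}^yM(z)\,dz\qquad(y\ge0).
\end{equation}
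The solution is $M(y)=\sum_{j=0}^{\lfloor y\rfloor}(j-y)^je^{y-j}/j!$, as differentiation confirms. Define
\begin{equation}
\gamma_m\triangleq\frac{M(m-1)}{1+M(m-1)} .
\end{equation}

\begin{theorem}\label{thm:m}
If $K$ is scale-free, then in every market and for every $m\ge1$,
\[
S_m^*\ge\gamma_mS_\infty^*\quad\text{and}\quad\pi_m^*\ge\gamma_m\pi_\infty^* .
\]
For each $m$, neither inequality holds with a larger constant, even over the family $K=(Q/C)^d$ with $d\ge1$.
\end{theorem}

Table~\ref{tab:gamma} lists the first values. The renewal theorem \cite[Ch.~XI]{Fel} gives $M(y)=2y+\frac23+o(1)$. Hence the worst-case relative loss is $1-\gamma_m=1/(2m-\frac13+o(1))$.

\begin{table}[htb]\centering
\caption{Tight guarantees for scale-free congestion, to four decimals.}\label{tab:gamma}
\begin{tabular}{c|cccc}
\hline\hline
$m$ & 1 & 2 & 3 & 4\\ \hline
$M(m-1)$ & $1$ & $e$ & $e^2-e$ & $e^3-2e^2+e/2$\\
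$\gamma_m$ & $0.5000$ & $0.7311$ & $0.8237$ & $0.8696$\\
\hline\hline
\end{tabular}
\end{table}

For $m=1$ the bound extends to a wider class, which includes M/G/1 latency.

\begin{corollary}\label{cor:two}
If $K$ is multiplexing-preferred, then $S^*_\infty\le2S_1^*$ and $\pi^*_\infty\le2\pi_1^*$ in every market.
\end{corollary}

\subsection{Utilization-Sensitive Service}

For the congestion function of \cite{GMS,JMH} the possible gain is smaller, and it differs between the two objectives.

\begin{theorem}\label{thm:utl}
If $K=Q/C$, then in every market
\[
S^*_\infty\le\tfrac43S_1^*\quad\text{and}\quad\pi^*_\infty\le\tfrac{25}{16}\pi_1^* .
\]
Each constant is approached with two classes in suitable markets.
\end{theorem}

\subsection{Price Lists for Buyers with Budgets}

The lemma behind Theorem~\ref{thm:m} also applies without congestion. The following problem is motivated by \cite{JL}, and our claim concerns it as formulated here. A seller has a stock of a divisible good. Each of finitely many buyers has a positive value per unit and a positive budget. The seller assigns each buyer a quantity and a unit price no greater than her value, subject to her budget and to the stock.

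\begin{corollary}\label{cor:budget}
In this problem, the worst-case ratio of the unrestricted optimal revenue to the optimal revenue from sales at no more than $m$ distinct prices is exactly $1+1/M(m-1)$.
\end{corollary}

\section{Conclusion and Discussion}

For a monopoly with a given split, the viability of PMP across markets is decided by comparing the average and the smallest congestion with that of a single class. When congestion depends only on utilization and the split is free, a few classes capture most of the benefit. Two classes retain at least $73\%$ of the optimum, and three retain at least $82\%$.

The bounds are worst cases, and a particular market may need fewer classes. Our proofs use a common value $V$ and a one-dimensional type. They do not address heterogeneous values or competing providers.

\section{Appendix}

\subsection{Describing Equilibria by Their Loads}

Let $t=F^{-1}$, so that the user of rank $s\in[0,1]$ has type $t(s)$. The function $t$ is continuous and strictly increasing, with $t(0)=0$. Put
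\[
H_S(s)\triangleq\int_0^st(x)\,dx,\qquad H_\pi(s)\triangleq s\,t(s).
\]
We write $H$ for either function, and set $\tau(s)\triangleq H(s)/s$ and $\tau(0)\triangleq0$. In both cases $\tau$ is strictly increasing, $\tau\le t$, and
\begin{equation}\label{eq:incr}
H(s)-H(s-\eta)\ge\eta\,t(s-\eta)\qquad(0\le\eta\le s).
\end{equation}
For a load vector $\bQ$, let $\beta(u)\triangleq\sum_iQ_i\one[K_i>u]$ be the mass whose congestion exceeds $u$. Occupied classes have positive congestion, so $\beta(0)=|\bQ|$. Define
\begin{equation}\label{eq:phi}
\Phi(\bQ)\triangleq V|\bQ|-\int_0^\infty H(\beta(u))\,du,\qquad
P(\kappa)\triangleq V-\int_0^\kappa t(\beta(u))\,du .
\end{equation}
We write $\Phi_S$ or $\Phi_\pi$ when the choice of $H$ matters. A statement about $\Phi$ applies to both. By dominated convergence, $\Phi$ and each $P(K_i)$ are continuous on the set of load vectors.

\begin{lemma}\label{lem:rep}\leavevmode
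\begin{enumerate}
\item[(a)] An equilibrium with loads $\bQ$ has welfare $\Phi_S(\bQ)$ and profit at most $\Phi_\pi(\bQ)$. Its occupied classes have $p_i\le P(K_i)$.
\item[(b)] Let $\bQ$ be a load vector with $P(K_i)\ge0$ on the occupied classes. Charge $P(K_i)$ in these classes and $V$ in the others. Then $\bQ$ is the load vector of an equilibrium, whose profit is $\Phi_\pi(\bQ)$.
\item[(c)] Two equilibria at the same prices have the same loads.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard opting out as an option with price $V$ and congestion $0$.

(a) Let $\kappa(s)$ be the congestion chosen by rank $s$. Adding the optimality inequalities of two users shows that $\kappa$ is nonincreasing outside a null set. So, up to null sets, $\kappa(s)>u$ exactly when $s<\beta(u)$. Fubini's theorem gives $\int_0^1t(s)\kappa(s)\,ds=\int_0^\infty H_S(\beta(u))\,du$, which is the welfare formula.

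Occupied classes with equal congestion have equal prices. Let $\kappa'<\kappa''$ be consecutive values among $0$ and the occupied congestion levels, with prices $p'$ and $p''$. On $[\kappa',\kappa'')$, the function $\beta$ equals a constant $b$. Users just below rank $b$ choose $\kappa''$, so $p''\le p'-t(b)(\kappa''-\kappa')$. Summing these inequalities gives $p_i\le P(K_i)$. Finally, $\sum_iQ_iP(K_i)=V|\bQ|-\int_0^\infty\beta\,t(\beta)\,du=\Phi_\pi(\bQ)$.

(b) Assign the ranks in $[0,|\bQ|]$ to the classes in order of nonincreasing congestion, and let the others opt out. An occupied class with congestion $u$ costs rank $s$ the amount $P(u)+t(s)u$, and $u=0$ corresponds to opting out. The derivative in $u$ is $t(s)-t(\beta(u))$. It is negative while $\beta(u)>s$ and nonnegative afterwards, so the assigned option is best. An empty class is no better than opting out.

(c) Suppose a user with $\theta>0$ chooses option $a$ in one equilibrium and $a'$ in another, whose quantities are primed. Her two optimality inequalities give $K_a-K'_a\le K_{a'}-K'_{a'}$. Integrating over users gives $\sum_i(Q_i-Q_i')(K_i-K_i')\le0$. By ({\sf k.1}), $\bQ=\bQ'$.
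\end{proof}

\begin{lemma}\label{lem:repair}
For every load vector $\bQ$, there is an equilibrium with loads at most $\bQ$, welfare at least $\Phi_S(\bQ)$ and profit at least $\Phi_\pi(\bQ)$. At an arbitrarily small loss in both, its occupied classes can be given pairwise distinct prices.
\end{lemma}

\begin{proof}
Consider the compact set of vectors $0\le\bQ'\le\bQ$ with $\Phi_S(\bQ')\ge\Phi_S(\bQ)$ and $\Phi_\pi(\bQ')\ge\Phi_\pi(\bQ)$. Choose one of least total, and let $K_i,\beta,P$ refer to it. Suppose an occupied class has $P(K_i)<0$. Removing a small mass $\eta$ from it lowers $\beta$ by at least $\eta$ on $[0,K_i)$ and raises $\beta$ nowhere. By (\ref{eq:incr}), both objectives increase by at least
\[
-V\eta+\eta\int_0^{K_i}t(\beta(u)-\eta)\,du=\eta\big(-P(K_i)+o(1)\big)>0 .
\]
This contradicts minimality. Hence Lemma~\ref{lem:rep}(b) applies to $\bQ'$.

For the last claim, lower the occupied loads slightly so that their congestion levels are distinct. This does not increase $\beta$ or any $K_i$, so the prices $P(K_i)$ stay nonnegative. They are distinct because $P$ is strictly decreasing up to the largest occupied level.
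\end{proof}

Extend $\Phi$ by (\ref{eq:phi}) to the simplex $\{\bQ\ge0:|\bQ|\le1\}$; it equals $-\infty$ where some $K_i$ is infinite. Each $\beta(u)$ is lower semicontinuous in $\bQ$. By Fatou's lemma, $\Phi$ is upper semicontinuous and attains its maximum. The two lemmas give
\begin{equation}\label{eq:opt}
S^*(\bC)=\max_{\bQ}\Phi_S(\bQ),\qquad\pi^*(\bC)=\max_{\bQ}\Phi_\pi(\bQ).
\end{equation}
For the single class with load $Q$, the objective is $VQ-K(Q,1)H(Q)$.

Our extremal examples are easiest to describe with discrete types. A \emph{step profile} is a nondecreasing, left-continuous function $t:(0,1]\to(0,\infty]$ with finitely many values. We extend it by zero to $s\le0$, and define $H$ and $\Phi$ by the same formulas.

\begin{lemma}\label{lem:step}
For every step profile $t$ and every $V>0$, there are markets with value $V$ and quantile functions $t_n\uparrow t$ such that $t_n(s)\ge\frac12\min\{t(s-\frac1n),n\}$. For every split, including the single class, their optimal welfare and profit converge to the maxima of $\Phi_S$ and $\Phi_\pi$ under $t$.
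\end{lemma}

\begin{proof}
Take
\[
t_n(s)=\frac{n+s}{n+1}\cdot n\int_{s-1/n}^s\min\{t(x),n\}\,dx\qquad(0\le s\le1).
\]
This function is continuous and piecewise smooth, it vanishes at $0$, and its slope lies between positive constants. So it is the quantile function of a market. Monotonicity and left-continuity of $t$ give $t_n\uparrow t$ and the lower bound. By monotone convergence, the corresponding objectives satisfy $\Phi_n\downarrow\Phi$. Let $L=\lim_n\max\Phi_n\ge\sup\Phi$. The sets $\{\Phi_n\ge L\}$ are nonempty, compact and nested. At a common point, $\Phi\ge L$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:part}}

\begin{proof}
Let $q_i(\kappa)$ be the length of $\{x\in[0,1]:K(x,C_i)\le\kappa\}$, and let $\sigma=\sum_iq_i$. This function is continuous and nondecreasing, zero at $0$, and eventually positive. Moreover, $\Kmax(Q)\le\kappa$ if and only if $\sigma(\kappa)\ge Q$.

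The demand $D(\kappa)=F((V-p)/\kappa)$ is continuous and nonincreasing, with limits $1$ at zero and $0$ at infinity. Let $\kappa^*>0$ be the least $\kappa$ with $\sigma(\kappa)\ge D(\kappa)$; equality holds there. Under the loads $q_i(\kappa^*)$, every occupied class has congestion $\kappa^*$. (For a class with load one, this uses the minimality of $\kappa^*$.) Every empty class has congestion at least $\kappa^*$. So these are the equilibrium loads, and
\[
S(p,\dots,p)=\int_0^{(V-p)/\kappa^*}(V-\theta\kappa^*)\,dF(\theta),\qquad\pi(p,\dots,p)=pD(\kappa^*).
\]
The first expression is strictly decreasing in $\kappa^*$, and the second is nonincreasing. The same formulas hold for the single class with $\tilde\kappa=K(\tilde Q,1)$ in place of $\kappa^*$, and $\tilde Q=D(\tilde\kappa)\in\cQ$.

If $\Kmax(\tilde Q)\le\tilde\kappa$, then $\sigma(\tilde\kappa)\ge D(\tilde\kappa)$, so $\kappa^*\le\tilde\kappa$. If $\Kmax(\tilde Q)\ge\tilde\kappa$, then $\sigma(\kappa)<\tilde Q\le D(\kappa)$ for all $\kappa<\tilde\kappa$, so $\kappa^*\ge\tilde\kappa$. If $\Kmax(\tilde Q)>\tilde\kappa$, the same holds at $\kappa=\tilde\kappa$, so $\kappa^*>\tilde\kappa$. In that case $D(\kappa^*)<\tilde Q$ whenever $\tilde Q<1$.
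\end{proof}

\subsection{Proof for Theorem~\ref{thm:diff}}

\begin{proof}
{\sf Step 1}: Let $\bQ$ be any load vector with at least two occupied classes, all with the same congestion $\kappa$. Write $Q=|\bQ|$ and $k_i=k(Q_i,C_i)$. Pick two occupied classes, and name them $i$ and $j$ so that $Q_ik_i\ge Q_jk_j$.

Move a small mass $\eta$ from $i$ to $j$, and let $K_i'<\kappa<K_j'$ be the new congestion levels. The new $\beta$ equals $Q$ on $[0,K_i')$, equals $Q-Q_i+\eta$ on $[K_i',\kappa)$, and equals $Q_j+\eta$ on $[\kappa,K_j')$. Hence $\Phi$ changes by
\[
\eta\Big(k_i\big(H(Q)-H(Q-Q_i)\big)-k_jH(Q_j)\Big)+o(\eta).
\]
As $\tau$ is strictly increasing, $H(Q)-H(Q-Q_i)\ge Q_i\tau(Q)$ and $H(Q_j)<Q_j\tau(Q)$. The coefficient of $\eta$ therefore exceeds $\tau(Q)(Q_ik_i-Q_jk_j)\ge0$. So $\Phi_S$ and $\Phi_\pi$ both increase strictly for all small $\eta>0$.

{\sf Step 2}: The given equilibrium has the form in Step 1, and $P(\kappa)\ge p\ge0$. Suppose first that $P(\kappa)>0$. Apply Step 1. Then perturb the occupied loads by much smaller amounts, so that their congestion levels are distinct. By continuity, the gains and the prices $P(K_i)$ remain positive. Lemma~\ref{lem:rep} gives the required equilibrium.

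If $P(\kappa)=0$, then $V=\kappa\,t(Q)$. First lower the occupied loads so that their common congestion is $\kappa-\zeta$. The total falls by $\eta=O(\zeta)$. By (\ref{eq:incr}), $\Phi$ changes by at least
\[
\eta\big(\kappa\,t(Q-\eta)-V\big)+\zeta H(Q-\eta)=\zeta H(Q)+o(\zeta),
\]
which is positive for small $\zeta$. The new common price $V-(\kappa-\zeta)t(Q-\eta)$ is positive, so the previous case applies.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:all}}

\begin{proof}
(a)$\Rightarrow$(b). Let $Q\in\cQ$ be the load of the single class at price $p$, and let $\bQ$ attain $\Kavg(Q)$. Since $\int_0^\infty\beta\,du=\sum_iQ_iK_i$,
\[
\int_0^\infty H(\beta)\,du=\int_0^\infty\beta\,\tau(\beta)\,du\le\tau(Q)\sum_iQ_iK_i\le K(Q,1)H(Q).
\]
By Lemma~\ref{lem:rep}(a), $\Phi_S(\bQ)\ge S(p)$ and $\Phi_\pi(\bQ)\ge\pi(p)$.

By ({\sf k.2}), at least two classes are occupied. If their congestion levels are not all equal, then $0<\beta<Q$ on an interval, and the first inequality above is strict. Otherwise, Step 1 of the preceding proof raises both objectives strictly. In either case Lemma~\ref{lem:repair} gives (b).

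Clearly (b) implies (c) and (d). It remains to show that both fail if (a) fails at some $Q^0\in\cQ$. Let $T_0=Q^0K(Q^0,1)$. The function $\sum_iQ_iK_i$ is continuous on the simplex, with values in $[0,\infty]$. By compactness, there is $\delta\in(0,Q^0)$ such that
\[
\sum_iQ_iK_i\ge T_0+\delta\quad\text{whenever}\quad Q^0-\delta\le|\bQ|\le Q^0 .
\]
Take $V=(T_0+\delta)/\delta$, and the step profile that equals $1$ on $(0,Q^0]$ and $\infty$ above. Then $\Phi(\bQ)=V|\bQ|-\sum_iQ_iK_i$ if $|\bQ|\le Q^0$, and $\Phi(\bQ)=-\infty$ otherwise.

The single class achieves $VQ^0-T_0$. The split achieves at most $VQ^0-T_0-\delta$. For $|\bQ|\ge Q^0-\delta$ this follows from the choice of $\delta$, and for smaller totals from the choice of $V$. By Lemma~\ref{lem:step}, some market violates both (c) and (d).
\end{proof}

\subsection{Proof for Theorem~\ref{thm:none}}

\begin{proof}
Assume (a), and let $\bQ$ be a load vector with total $Q>0$. Then $Q\in\cQ$. Otherwise $K(\alpha Q,1)$ would take arbitrarily large finite values for $\alpha\in(0,1)$, while the congestion levels of $\alpha\bQ$ stay bounded, contrary to (a). Now (a) gives $\beta(u)=Q$ for $u<K(Q,1)$. Hence $\Phi(\bQ)\le VQ-K(Q,1)H(Q)$, and (\ref{eq:opt}) gives (b) and (c).

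Suppose (a) fails. Then some load vector $\bQ$ with total $Q^0\in\cQ$ has smallest occupied congestion $\kappa_1<K(Q^0,1)$. Let $\kappa_2$ be its largest occupied congestion, and let $a=\beta(\kappa_1)<Q^0$. Choose $\delta\in(0,1)$ with
\[
\delta\kappa_2<\big(K(Q^0,1)-\kappa_1\big)(Q^0-a).
\]
Take the step profile that equals $\delta$ on $(0,a]$, $1$ on $(a,Q^0]$, and $\infty$ above. Then $H\le\delta$ on $[0,a]$ and $H(Q^0)\ge Q^0-a$. So, for every $V$,
\[
\Phi(\bQ)\ge VQ^0-\kappa_1H(Q^0)-\delta\kappa_2>VQ^0-K(Q^0,1)H(Q^0).
\]
The function $G(s)=K(s,1)H(s)$ is nonnegative and has a finite left derivative at $Q^0$. Thus $(G(Q^0)-G(s))/(Q^0-s)$ is bounded above on $[0,Q^0)$. Choose $V$ above this bound for both objectives. Then $Q^0$ is the optimal load of the single class, and the split does strictly better. By Lemma~\ref{lem:step}, some market violates both (b) and (c).
\end{proof}

\subsection{A Covering Lemma}

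An \emph{$m$-partition} of $[0,q]$ is a sequence $\bb$ with $0=b_0\le b_1\le\dots\le b_m=q$. For a bounded nondecreasing function $\xi:(0,1]\to[0,\infty)$, its cost is
\[
c(\bb,\xi)\triangleq\sum_{j:\,b_j>b_{j-1}}(b_j-b_{j-1})\,\xi(b_j).
\]
This is the area under a staircase with at most $m$ steps that covers $\xi$ on $(0,q]$.

\begin{lemma}\label{lem:cover}\leavevmode
\begin{enumerate}
\item[(a)] For every such $\xi$, some $m$-partition of $[0,\gamma_m]$ has cost at most $\int_0^1\xi$.
\item[(b)] Let $q\in(\gamma_m,1)$ be rational. There are an integer $N$ and a positive nondecreasing $\xi$, constant on each cell $(\frac{l-1}N,\frac lN]$, with $\int_0^1\xi=1$ and $\inf_{\bb}c(\bb,\xi)>1$. The infimum is over all $m$-partitions of $[0,q]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $n=m-1$ and $\gamma=\gamma_m$.

(a) Let $\varepsilon=1-\gamma$, so that $\gamma=\varepsilon M(n)$. Draw $U$ uniformly from $[0,1)$, and set
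\[
b_j=\varepsilon M(j-1+U)\quad(0\le j\le n),\qquad b_m=\gamma .
\]
This is an $m$-partition of $[0,\gamma]$. By (\ref{eq:renew}), $M$ is Lipschitz on $[0,n]$, with $M(0)=1$ and $M'(y)=M(y)-M(y-1)$ almost everywhere. Therefore
\[
\E\sum_{j=1}^n(b_j-b_{j-1})\xi(b_j)=\int_0^n\varepsilon M'(y)\,\xi(\varepsilon M(y))\,dy=\int_\varepsilon^\gamma\xi .
\]
Also $\E(b_m-b_n)=\varepsilon\big(M(n)-\int_{n-1}^nM\big)=\varepsilon$. So the last step has expected cost $\varepsilon\xi(\gamma)\le\int_\gamma^1\xi$. The expected total cost is at most $\int_0^1\xi$, and some outcome is no worse.

(b) For an $m$-partition $\bb$ of $[0,q]$ and $u\in[0,q)$, let $\lfloor u\rfloor_{\bb}$ be the largest $b_j\le u$.

{\sf Step 1}: We claim that if a random partition has $u-\E\lfloor u\rfloor_{\bb}\le\varepsilon$ for all $u\in[0,q)$, then $q\le\varepsilon M(n)$.

Let $\Lambda(u)$ be the expected number of indices $1\le j\le n$ with $b_j\le u$. Let $B(y)$ be the length of $\{v\in[0,q):\Lambda(v)\le y\}$. Then $B(y)=0$ for $y<0$, and $B(n)=q$. If $0\le u<B(y)$, then $\Lambda(u)\le y$. A union bound and Fubini's theorem give
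\begin{align*}
u-\varepsilon\le\E\lfloor u\rfloor_{\bb}&=\int_0^u\Pr\big(\text{some }b_j\in(v,u]\big)\,dv\\
&\le\int_0^q\min\{1,(y-\Lambda(v))_+\}\,dv=\int_{y-1}^yB(z)\,dz .
\end{align*}
Hence $B(y)\le\varepsilon+\int_{y-1}^yB$ for all $y\in[0,n]$; this is trivial when $B(y)=0$. By (\ref{eq:renew}), the bounded function $W=(B-\varepsilon M)_+$ satisfies $W(y)\le\int_0^yW$ on $[0,n]$. Iterating gives $W(y)\le(\sup W)y^l/l!$ for every $l$, so $W=0$. At $y=n$ this is the claim.

{\sf Step 2}: Since $q>\gamma$, we have $q/M(n)>1-q$. Choose $N$ such that $qN$ is an integer and $q/M(n)-1/N>1-q$. Consider a finite zero-sum game on the grid of multiples of $1/N$. The minimizer picks a grid partition $\bb$, the maximizer picks a grid point $u\in[0,q)$, and the payoff is $u-\lfloor u\rfloor_{\bb}$. Let $\omega$ be its value. An optimal mixed strategy of the minimizer satisfies the hypothesis of Step 1 with $\varepsilon=\omega+1/N$. So $\omega>1-q$.

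For $\xi_u=\one_{(u,1]}$, we have $c(\bb,\xi_u)=q-\lfloor u\rfloor_{\bb}$, and hence
\[
c(\bb,\xi_u)-\int_0^1\xi_u=u-\lfloor u\rfloor_{\bb}-(1-q).
\]
Let $\xi$ be the average of the $\xi_u$ under an optimal strategy of the maximizer. By the minimax theorem, $c(\bb,\xi)>\int_0^1\xi$ for each of the finitely many grid partitions. This remains true after adding a small positive constant to $\xi$ and normalizing its integral to one.

Finally, take any partition and round every $b_j$ up to the grid. The values $\xi(b_j)$ do not change, so the covering staircase does not rise at any point. Thus the infimum is attained on the grid.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:m}}

\begin{proof}
{\sf Step 1} (the guarantee): Fix one objective. Take an equilibrium for any split, with loads $\bQ$ and $R\triangleq\Phi(\bQ)>0$. By Lemmas~\ref{lem:rep} and \ref{lem:repair}, it suffices to find a load vector on at most $m$ classes whose objective is at least $\gamma_mR$. Define
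\[
w_i\triangleq V-\int_0^{K_i}\tau(\beta(u))\,du,\qquad\text{so that}\qquad R=\sum_iQ_iw_i .
\]
As $\tau\le t$, occupied classes have $w_i\ge P(K_i)\ge p_i\ge0$. Number the classes with $Q_iw_i>0$ as $1,\dots,r$, in order of nonincreasing congestion. Then $0<w_1\le\dots\le w_r$.

Let $z_i=Q_iw_i/R$ be the share of class $i$ in the objective. Cut $(0,1]$ into consecutive intervals, closed on the right, of lengths $z_1,\dots,z_r$. Let $i(v)$ be the index of the interval containing $v$, and define
\[
\xi(v)\triangleq\min_{i(v)\le l\le r}\frac{C_l}{z_l}.
\]
This function is nondecreasing, and $\int_0^1\xi\le\sum_iC_i\le1$. Take the partition of $[0,\gamma_m]$ from Lemma~\ref{lem:cover}(a). For each $j$ with $\Delta_j\triangleq b_j-b_{j-1}>0$, let $l_j\ge i(b_j)$ attain the minimum in $\xi(b_j)$. Create a new class with
\[
C_j'=\frac{\Delta_j}{z_{l_j}}\,C_{l_j}=\Delta_j\,\xi(b_j),\qquad
Q_j'=\frac{\Delta_j}{z_{l_j}}\,Q_{l_j}=\frac{R\Delta_j}{w_{l_j}} .
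\]
The new capacities sum to at most one. Since $K$ is scale-free, new class $j$ has congestion $K_{l_j}$.

For $v\in(b_{j-1},b_j]$ we have $i(v)\le l_j$, so $K_{i(v)}\ge K_{l_j}$ and $w_{i(v)}\le w_{l_j}$. Hence, for all $u\ge0$,
\[
\beta'(u)=\sum_j\int_{b_{j-1}}^{b_j}\frac{R\,\one[K_{l_j}>u]}{w_{l_j}}\,dv
\le\int_0^1\frac{R\,\one[K_{i(v)}>u]}{w_{i(v)}}\,dv\le\beta(u).
\]
At $u=0$ this shows that $|\bQ'|\le1$. It also gives
\[
\Phi(\bQ')=\sum_jQ_j'\Big(V-\int_0^{K_{l_j}}\tau(\beta'(u))\,du\Big)\ge\sum_jQ_j'w_{l_j}=\gamma_mR .
\]
Give any unused capacity to one of the new classes. This does not increase $\beta'$, so it does not decrease $\Phi$.

{\sf Step 2} (tightness): Fix a rational $q\in(\gamma_m,1)$ and $\delta>0$. Take $N$ and $\xi$ from Lemma~\ref{lem:cover}(b), with values $\xi_1\le\dots\le\xi_N$, and extend $\xi$ by $\xi_N$ to the right of $1$. Choose $\eta>0$ such that every $m$-partition of $[0,q]$ costs more than $(1+\eta)^2$. Put $\lambda=\xi_1\le1$. Let $V=1$ and $K=(Q/C)^d$, where $d$ is so large that $(2/(\lambda\delta))^{1/d}\le1+\eta$. Consider the step profile
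\[
t^0(s)=\Big(\frac{\xi(s/\lambda)}{(1+\eta)\lambda}\Big)^d .
\]
Lemma~\ref{lem:step} gives a market with $\frac12t^0(s-\lambda\delta)\le t(s)\le t^0(s)$. For both objectives we then have $H(s)\le t^0(s)$, and
\begin{equation}\label{eq:Hlow}
H(s)\ge\int_{s-\lambda\delta}^st\ge\frac{\lambda\delta}2\,t^0(s-2\lambda\delta)\qquad(s>2\lambda\delta).
\end{equation}

With $N$ classes, take $C_l=\xi_l/N$ and $Q_l=\lambda/N\le C_l$. The levels $K_l=(\lambda/\xi_l)^d$ are nonincreasing in $l$, so
\begin{equation}\label{eq:many}
\Phi\ge\lambda-\sum_{l=1}^NK_lH(\lambda l/N)\ge\lambda-N(1+\eta)^{-d}.
\end{equation}

Now take any split into at most $m$ classes, and any load vector with $\Phi\ge0$. Number the occupied classes in order of nonincreasing congestion, and let $a_j=(Q_1+\dots+Q_j)/\lambda$. Since $\beta\ge\lambda a_j$ on $[0,K_j)$ and $\Phi\ge0$, we have $K_jH(\lambda a_j)\le1$. By (\ref{eq:Hlow}) and the choice of $d$,
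\[
\xi(a_j-2\delta)\le(1+\eta)^2\,\frac{\lambda C_j}{Q_j}\qquad\text{whenever }a_j>2\delta .
\]
Suppose $|\bQ|\ge\lambda(q+2\delta)$. The points $b_j=\min\{q,(a_j-2\delta)_+\}$, with the last repeated if necessary, then form an $m$-partition of $[0,q]$. They satisfy $b_j-b_{j-1}\le Q_j/\lambda$, so the cost is at most $(1+\eta)^2\sum_jC_j\le(1+\eta)^2$. This contradicts the choice of $\eta$. Hence $\Phi\le|\bQ|<\lambda(q+2\delta)$.

Compare this with (\ref{eq:many}) and let $d\to\infty$. Both $S_m^*/S_\infty^*$ and $\pi_m^*/\pi_\infty^*$ have limit superior at most $q+2\delta$, which can be arbitrarily close to $\gamma_m$.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:two}}

\begin{proof}
The function $\hat K(Q,C)=K(Q/C,1)$ is scale-free and satisfies ({\sf k.1}) and ({\sf k.2}). It agrees with $K$ for the single class, and $\hat K\le K$ because $K$ is multiplexing-preferred. Replacing $K$ by $\hat K$ does not increase $\beta$, so it does not decrease $\Phi$. Now apply (\ref{eq:opt}) and Theorem~\ref{thm:m} with $m=1$.
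\end{proof}

\subsection{Proof for Theorem~\ref{thm:utl}}

\begin{proof}
Normalize $V=1$, fix one objective, and let $R>0$ be its single-class optimum. Take a load vector for any split, and write its total as $RX$. If $X\le1$, then $\Phi\le R$, so assume $X>1$. Put $h(x)=H(Rx)$. By (\ref{eq:opt}), $s-sH(s)\le R$ for all $s$. That is,
\begin{equation}\label{eq:flat}
h(x)\ge1-1/x\qquad(0<x\le X).
\end{equation}

Let $\kappa(s)$ be the congestion of rank $s$ when users are assigned in order of nonincreasing congestion. Then $\int_0^{RX}ds/\kappa(s)\le\sum_iC_i=1$. For $0\le z<X$, the Cauchy--Schwarz inequality gives
\[
\int_0^\infty(\beta(u)-Rz)_+\,du=\int_{Rz}^{RX}\kappa(s)\,ds\ge R^2(X-z)^2 .
\]
Consequently, for $c>0$,
\begin{equation}\label{eq:line}
h(x)\ge c(x-z)_+\text{ on }[0,X]\quad\Longrightarrow\quad\Phi/R\le X-c(X-z)^2 .
\end{equation}

{\sf Step 1} (profit): Let $h_0(x)=1-1/x$ on $[1,2]$, and $h_0(x)=x/4$ for $x\ge2$. Since $h(x)/x$ is nondecreasing, (\ref{eq:flat}) gives $h\ge h_0$ on $[1,X]$. The function $h_0$ is concave and $h_0(1)=0$. So (\ref{eq:line}) applies with $z=1$ and $c=h_0(X)/(X-1)$, and $\Phi/R\le X-(X-1)h_0(X)$. For $X\le2$ this equals $2-1/X\le\frac32$. For $X\ge2$ it equals $X(5-X)/4\le\frac{25}{16}$.

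{\sf Step 2} (welfare): Now $h$ is convex and $1-1/x$ is concave, so an affine function lies between them on $(0,X]$. It is at most $h(0)=0$ at zero and positive at $X$. Thus it has the form $c(x-z)$ with $c>0$ and $0\le z<X$. Put $u=cz$ and $v=c(X-z)$. By (\ref{eq:line}),
\[
c\,\Phi/R\le u+v-v^2 .
\]
With $y=cx$, the inequality $c(x-z)\ge1-1/x$ reads $c\ge y(1+u-y)$ for $0<y\le u+v$. If $u+2v\ge1$, take $y=(1+u)/2$ to get
\[
4c\ge(1+u)^2=3\big(u+\tfrac14\big)+\big(u-\tfrac12\big)^2\ge3(u+v-v^2).
\]
If $u+2v<1$, take $y=u+v$ to get
\begin{align*}
4c-3(u+v-v^2)&\ge u+v-4uv-v^2\\
&\ge(u+v)(u+2v)-4uv-v^2=u^2-uv+v^2\ge0 .
\end{align*}
In both cases $\Phi/R\le\frac43$.

{\sf Step 3} (tightness): Let $(z,c,X)=(1,\frac14,\frac52)$ for profit, and $(z,c,X)=(\frac89,\frac9{16},\frac{16}9)$ for welfare. For small $\lambda>0$, take $V=1$ and the step profile that equals $\lambda$ on $(0,\lambda z]$ and $c/\lambda$ above. For $x>z$, we have $H_\pi(\lambda x)=cx$ and $H_S(\lambda x)=c(x-z)+\lambda^2z$.

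A single class with load $\lambda x$ achieves $\lambda x(1-H(\lambda x))\le\lambda$. This is clear for $x\le z$. For $x>z$ it follows from $x-\frac14x^2\le1$ for profit, and from $\frac32x-\frac9{16}x^2\le1$ for welfare.

Now use two classes with capacities $\lambda$ and $1-\lambda$, and loads $\lambda z$ and $\lambda(X-z)$. Then
\[
\Phi/\lambda\ge X-\frac{X-z}{1-\lambda}\,H(\lambda X)-\lambda z^2 .
\]
As $\lambda\to0$, the right side tends to $\frac{25}{16}$ for profit and $\frac43$ for welfare. Lemma~\ref{lem:step} turns these profiles into markets.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:budget}}

\begin{proof}
Take an unrestricted sale with revenue $R>0$. We may assume that each buyer $i$ pays her value $v_i$ per unit, since this collects the same payments with no more stock. Lay the payments, divided by $R$, along $(0,1]$ in order of nonincreasing value. Let $\xi=R/v_i$ on the interval of buyer $i$. Then $\xi$ is nondecreasing, and its integral is the stock sold.

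Take the partition from Lemma~\ref{lem:cover}(a). Collect the payments in $(b_{j-1},b_j]$ at the price $R/\xi(b_j)$, which does not exceed the value of any buyer concerned. This earns $\gamma_mR$ and uses stock $c(\bb,\xi)\le\int_0^1\xi$. A buyer who faces several prices can pay the same total at the highest of them, which only saves stock.

For tightness, take $q$, $N$ and $\xi$ from Lemma~\ref{lem:cover}(b), with values $\xi_1\le\dots\le\xi_N$. Let the stock be one, and let buyer $l$ have budget $1/N$ and value $1/\xi_l$. The unrestricted revenue is one. Suppose that prices $r_1\ge\dots\ge r_m>0$ earn at least $q$, and reduce the sales until they earn exactly $q$. Let $b_j$ be the revenue from the first $j$ prices. It comes from buyers with value at least $r_j$, so $\xi(b_j)\le1/r_j$ whenever $b_j>0$. The stock used is then at least $c(\bb,\xi)>1$, which is impossible. Let $q\downarrow\gamma_m$.
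\end{proof}

\end{document}
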